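# A large-volume rank dichotomy for tensor approximations of self-limiting stochastic reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor methods for the chemical master equation assume that the stationary distribution has an accurate low-rank approximation. We determine when this assumption holds for a fixed network as the volume $V$ grows. We treat self-limiting networks with rational kinetics, non-degenerate noise and hyperbolic equilibria, whose concentrations are confined to a compact part of the positive orthant. The dynamics may be multistable, oscillatory or chaotic. For ranks between a large constant and a small power of $V$, the best $\ell^1$ error equals, up to any prescribed tolerance, the probability of being away from the stable equilibria. Hence subpolynomial ranks suffice at every accuracy if and only if bounded ranks do, and if and only if the distribution is asymptotically a finite Gaussian mixture. For a stable hyperbolic limit cycle carrying all the limiting mass, the required rank is of exact order $V^{1/2}$, and no reordering of the binary digits in a quantized tensor train makes it subpolynomial.

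## 1. Introduction

### 1.1. Stochastic modelling

Consider $N\ge2$ species and $M$ reactions in a volume $V$. We describe the state by the concentration vector $x\in V^{-1}\mathbb N^N$. Reaction $j$ has propensity $\alpha_j(x)$ and moves $x$ to $x+\nu_j/V$. The resulting Markov chain $X_t$, assumed non-explosive, has generator

$$\mathcal Lf(x)=\sum_{j=1}^M\alpha_j(x)\,[f(x+\nu_j/V)-f(x)].$$

For each $V$ we fix a stationary distribution $\pi=\pi_V$. The stationary chemical master equation (CME) says that

$$\sum_x\pi(x)\,\mathcal Lf(x)=0\qquad\text{for all finitely supported }f. \tag{1.1}$$

Let $\mathcal O=(0,\infty)^N$. Two hypotheses are in force throughout.

**(H1) Kinetics.** Uniformly on compact subsets of $\mathcal O$, $\alpha_j=Va_j+O(1)$, where $a_j$ is a quotient of two polynomials that are positive on $\mathcal O$. The vectors $\nu_j$ generate the group $\mathbb Z^N$.

The rate equation is $\dot x=b(x):=\sum_j\nu_ja_j(x)$, and $\varphi_t$ denotes its flow.

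**(H2) Confinement.** There is a compact set $K\subset\mathcal O$, forward invariant under $\varphi_t$, with $\pi_V(K^c)=O(1/\log V)$.

Two more hypotheses are used where stated.

**(H3) Self-limitation.** There is a positive $C^1$ function $w$ with $\partial_i(wb_i)<0$ on $\mathcal O$ for every $i$.

**(H4) Hyperbolicity.** At each equilibrium in $K$, the Jacobian of $b$ has no eigenvalue on the imaginary axis.

Hypothesis (H3) covers every mass-action network that is irreducible on $\mathbb N^N$ and has at most two molecules on each side of each reaction. It also covers the usual mRNA–protein models of gene regulation (Section 8.1). Nothing is assumed about attractors other than equilibria.

### 1.2. Tensor formalism

The *mode ranks* of a tensor are the dimensions of the spans of its fibres in each direction. We call the following formats *species-wise*: canonical (CP), Tucker, tensor train (TT) in any order of the species [16], and quantized tensor train (QTT) with the binary digits of each copy number kept together. The last is the format used in [13].

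In each of them, ranks at most $r$ imply mode ranks at most $r^2$. Conversely, a linear combination of $r$ indicators of dyadic cubes of copy numbers has ranks at most $r$ in all of them. Fix one such format and put

$$e_V(r)=\inf\{\|\pi_V-Q\|_1:\ Q\text{ has ranks at most }r\},\qquad r_V(\varepsilon)=\min\{r:\ e_V(r)\le\varepsilon\}.$$

The tensor $Q$ may have negative entries, and it is extended by zero if it is defined on a box. We write $e_V^*(r)$ for the same infimum over QTT tensors with *any* ordering of the digits.

Bounded QTT ranks mean storage $O(\log V)$, which is a main attraction of the format for the CME [9]. Liao, Vejchodský and Erban [14] take low rank as the basic assumption of their tensor-structured parametric analysis (TPA), and apply it to switches and oscillators. In his error analysis of the TPA, Liao [13, Section 6.1] obtains low ranks when the distribution is close to a short sum of Gaussians. He leaves open which operators have this property.

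Kazeev and Schwab [10] proved QTT rank bounds for weakly reversible networks of deficiency zero, using the product form of [1]. Rank bounds are also known for correlated Gaussians [17] and for definite nearest-neighbour systems with bounded mode sizes [8]. Klus and Schütte [11] observed numerically that ranks rise when the dynamics is not aligned with the axes. Li and Yi [12] related the entropy of small-noise stationary measures to the dimension of the attractor. We know of no earlier necessary and sufficient condition for low rank, and of no earlier lower bound for these ranks in terms of $V$.

### 1.3. Summary of results

*The dichotomy.* Let $p_V$ be the probability of fixed small neighbourhoods of the stable equilibria in $K$. Under (H1)–(H4), Theorem 7.1 gives, for each $\eta>0$, constants $r_0$ and $c>0$ such that, for large $V$,

$$|e_V(r)-(1-p_V)|\le\eta\qquad\text{whenever }r_0\le r\le V^c .$$

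Thus bounded ranks resolve the stable equilibria, and essentially nothing more is resolved until the rank is a power of $V$. Liao's Gaussian-sum condition, read in $\ell^1$, is therefore necessary as well as sufficient. If there is no stable equilibrium, subpolynomial ranks do asymptotically no better than the zero tensor.

*Oscillators.* Under (H1) and (H2), resolving the mass near a stable hyperbolic limit cycle takes rank of order $V^{1/2}$ (Theorem 7.4).

*Orderings of the digits.* A power lower bound holds for every ordering of the digits, for the mass near such a cycle. Under (H3) it also holds for the mass on all trajectories with linearly independent first $N$ derivatives (Theorem 7.6).

*Inverse iteration.* Liao [13, Section 7.2] reports large ranks in the early inverse iterates. We prove that the exact CME iterates with shift $\zeta\ge1$, started from a point mass from which two species move, need rank at least of order $(V/\zeta)^{1/2}$ (Proposition 7.7).

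*Method.* A low-rank tensor is dominated by a moderate multiple of a product measure (Section 2). Motion spreads out the marginals of $\pi$ (Section 3), while self-limitation contracts volume, so the moving part of $\pi$ cannot be so dominated (Section 5). Stable and unstable equilibria are treated in Sections 4 and 6.

*Notation.* We put $h=V^{-1/2}$ and write $|\cdot|$ for the maximum norm. We fix a closed box $B\subset\mathcal O$ containing $K$ in its interior, and a bound $L\ge1$ for $\|Db\|$ on $B$. Constants $C,c$ do not depend on $V$, which is always taken large.

## 2. Ranks and product measures

In this section $Y=Y_1\times\dots\times Y_P$ is a product of countable sets and $\pi$ is any probability on $Y$.

**Lemma 2.1.** *Let $Q\in\ell^1(Y)$ have mode ranks at most $r_1,\dots,r_P\ge1$, and let $0<\eta<1$. There is a product probability $\mu$ such that*

$$\|\pi-Q\|_1\ge\pi\{y:\pi(y)>R\mu(y)\}-\eta,\qquad R=2r_1\cdots r_{P-1}/\eta .$$

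*Proof.* We may assume $0<\|Q\|_1\le2$, since otherwise the left side is at least 1. We may also assume that the $r_i$ are the exact ranks.

By Auerbach's lemma, the span of the fibres in direction $i$ has a basis $u^i_1,\dots,u^i_{r_i}$ of $\ell^1$ unit vectors whose dual functionals have norm one. By the Hahn–Banach theorem, these functionals are given by sequences bounded by one. Expanding in the first $P-1$ directions gives

$$Q(y)=\sum_k u^1_{k_1}(y_1)\cdots u^{P-1}_{k_{P-1}}(y_{P-1})\,c_k(y_P),\qquad |c_k(y_P)|\le\|Q(\cdot,y_P)\|_1 .$$

Set $\mu_i=r_i^{-1}\sum_k|u^i_k|$ for $i<P$, and $\mu_P(y_P)=\|Q(\cdot,y_P)\|_1/\|Q\|_1$. Then $|Q|\le\eta R\mu$. Hence $|\pi-Q|\ge(1-\eta)\pi$ wherever $\pi>R\mu$. ∎

The next lemma replaces the unknown factors of $\mu$ by marginals that we can estimate.

**Lemma 2.2.** *Let $\mu$ be a product probability and $G=\{\pi\le R\mu\}$. Let $\sigma\le\pi$ be a measure with marginals $\sigma_i$, and let $S$ be a set of $s\ge1$ directions. For $E\subset Y$, let $E_y$ be the section obtained by fixing the coordinates outside $S$ at $y$. If $(\bigotimes_{i\in S}\sigma_i)(E_y)\le\beta$ for all $y$, then*

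$$\sigma(G\cap E)\le(s+1)(R\beta)^{1/(s+1)} .$$

*Proof.* For $A>0$, the set of $x$ with $\mu_i(x_i)>A\sigma_i(x_i)$ has $\sigma$-measure at most $1/A$. On the part of $G$ outside these $s$ sets,

$$\sigma\le RA^s\bigotimes_{i\in S}\sigma_i\otimes\bigotimes_{i\notin S}\mu_i .$$

So $\sigma(G\cap E)\le s/A+RA^s\beta$. Take $A=(R\beta)^{-1/(s+1)}$. ∎

## 3. Transport by the rate equation

We begin with a form of Kurtz's law of large numbers [7, Chapter 11].

**Lemma 3.1.** *There is $\delta_0>0$ such that, for lattice points $x\in K$, $T>0$ and $A\ge1$ with $Ae^{LT}h\le\delta_0$,*

$$\mathbb P_x\Big(\sup_{t\le T}|X_t-\varphi_tx|>Ae^{LT}h\Big)\le CT/A^2 .$$

*Proof.* Let $\delta_0$ be half the distance from $K$ to $\partial B$. Up to the exit time from $B$,

$$X_t=x+\int_0^tb(X_u)\,du+O(t/V)+\mathcal M_t,$$

where $\mathcal M$ is a martingale with predictable variation $O(t/V)$. By Doob's inequality, the sum of the last two terms stays below $Ah$ with probability at least $1-CT/A^2$. On that event, Gronwall's inequality gives the bound and shows that no exit occurs. ∎

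In particular, for $T\le(5L)^{-1}\log V$, the stationary chain satisfies, with probability $1-o(1)$,

$$X_0\in K,\qquad\sup_{t\le T}|X_t-\varphi_tX_0|\le e^{LT}h\log V\le V^{-1/4}. \tag{3.1}$$

**Lemma 3.2.** *For $1\le A\le\log V$ there is a measure $\pi^A\le\pi$ on $B$, of mass at least $1-CA^{-2}-o(1)$, such that*

$$\pi^A\{x:\ x_i\in I,\ |b_i(x)|\ge\ell\}\le C\,\frac{|I|+Ah}{\ell}$$

*for every species $i$, interval $I$ and $\ell>0$.*

*Proof.* We first bound the number of turning points of a trajectory, by an argument used in [15]. The ring generated by the real polynomials and the reciprocal of a common denominator of the $a_j$ is Noetherian. It is closed under $\partial_b=b\cdot\nabla$. Hence $\partial_b^kb_i=\sum_{m<k}g_m\partial_b^mb_i$ for some $k\ge1$ and some $g_m$ in this ring.

Uniformly in $x\in K$, the function $f(t)=b_i(\varphi_tx)$ therefore satisfies $|f^{(k)}|\le C\sum_{m<k}|f^{(m)}|$. Suppose $f$ has $k$ zeros in an interval of length $t_0\le1$. Rolle's theorem gives $\sup|f^{(m)}|\le t_0\sup|f^{(k)}|$ there for $m<k$, and for small $t_0$ this forces $f$ to vanish on the interval. So $[0,1]$ splits into at most $C$ intervals on which $(\varphi_tx)_i$ is monotone.

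Let $\mathcal E$ be the event that the stationary chain has $X_0\in K$ and $\sup_{t\le1}|X_t-\varphi_tX_0|\le Ae^Lh$. Define

$$\pi^A(\cdot)=\int_0^1\mathbb P(X_t\in\cdot\,,\ \mathcal E)\,dt .$$

Stationarity gives $\pi^A\le\pi$, and Lemma 3.1 gives its mass.

The inequality is trivial if $\ell\le2LAe^Lh$. Otherwise, suppose that $\mathcal E$ holds and $X_t$ lies in the set in question. Then $(\varphi_tX_0)_i$ lies in a fixed interval of length $|I|+2Ae^Lh$ and has speed at least $\ell/2$. On each interval of monotonicity, this lasts for a time at most $C(|I|+Ah)/\ell$. ∎

Taking $A=\log V$ shows that, for $y\in K$ with $b(y)\ne0$,

$$\lim_{\delta\to0}\limsup_{V\to\infty}\pi\{|x-y|\le\delta\}=0. \tag{3.2}$$

## 4. Stable equilibria and cycles

The first lemma is a discrete, localised form of the Fisher information identity for stationary diffusions (see, for example, [4]).

**Lemma 4.1.** *For each $i$, $\ \sum_{x\in B}|\pi(x+e_i/V)-\pi(x)|\le Ch$.*

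*Proof.* Choose $0\le\chi\in C_c^\infty(\mathcal O)$ equal to one near $B$, and write $x'=x+\nu_j/V$. By stationarity, $\pi(x)\alpha_j(x)>0$ implies $\pi(x')>0$. We may thus apply (1.1) to $\chi\log\pi$, taken as zero where $\pi=0$. This gives

$$\sum_{x,j}\alpha_j(x)\chi(x')\,\pi(x)\log\frac{\pi(x)}{\pi(x')}=\sum_x\pi(x)\log\pi(x)\,\mathcal L\chi(x).$$

The function $\mathcal L\chi$ is bounded, vanishes on $K$, and is supported on $O(V^N)$ points. By Jensen's inequality the right side is $O(1+\pi(K^c)\log V)=O(1)$. Also, by (H1),

$$\sum_{x,j}\alpha_j(x)\chi(x')[\pi(x')-\pi(x)]=\sum_{x,j}\pi(x)[\alpha_j(x-\nu_j/V)\chi(x)-\alpha_j(x)\chi(x')]=O(1).$$

Add the two identities and use $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$. Since $\alpha_j\ge cV$ near $B$, the sum of $(\sqrt{\pi(x')}-\sqrt{\pi(x)})^2$ over a neighbourhood of $B$ is $O(1/V)$. The Cauchy–Schwarz inequality gives the claimed bound for the shifts $\nu_j/V$. Finally, each $e_i$ is an integer combination of the $\nu_j$. ∎

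Partition the lattice into dyadic cubes whose common side, in copy numbers, lies in $(\varepsilon\sqrt V/2,\varepsilon\sqrt V]$. Let $\bar\pi$ be the average of $\pi$ on each cube. Averaging one coordinate at a time and using Lemma 4.1, we get

$$\sum_{\text{cubes }\square\subset B}\ \sum_{x\in\square}|\pi(x)-\bar\pi(x)|\le C\varepsilon. \tag{4.1}$$

**Lemma 4.2.** *Let $\Gamma\subset K$ be a stable hyperbolic equilibrium or periodic orbit. For every sufficiently small fixed neighbourhood $U_\Gamma$,*

$$\sum_{x\in U_\Gamma}\pi(x)\operatorname{dist}(x,\Gamma)^2\le C/V .$$

*Proof.* Use the Euclidean distance, and put $\Psi(x)=\int_0^T\operatorname{dist}(\varphi_tx,\Gamma)^2dt$. Near $\Gamma$, this function is smooth and comparable to $\operatorname{dist}(x,\Gamma)^2$. For large fixed $T$, exponential attraction gives $b\cdot\nabla\Psi\le-\frac12\operatorname{dist}(x,\Gamma)^2$.

Choose a smooth non-decreasing $F$ with $F'=1$ near zero and $F=0$ beyond a small positive level. Extend $f=F\circ\Psi$ by zero. Then $\mathcal Lf=F'(\Psi)\,b\cdot\nabla\Psi+O(1/V)$, and (1.1) gives the result. ∎

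We fix such neighbourhoods, pairwise disjoint. Under (H4) there are finitely many equilibria in $K$, and we define $p_V=\sum_z\pi_V(U_z)$, summing over the stable ones.

At an equilibrium $z$, write $J=Db(z)$ and $D=\sum_ja_j(z)\nu_j\nu_j^T$. The matrix $D$ is positive definite by (H1). For stable $z$, let $\Sigma_z=\int_0^\infty e^{tJ}De^{tJ^T}dt$. Let $g_{z,V}$ be the Gaussian with mean $z$ and covariance $\Sigma_z/V$, sampled on the lattice and normalised.

**Proposition 4.3.** *Let $\Gamma$ be as in Lemma 4.2.*

*(i) For each $\eta>0$, the measure $\pi\mathbf 1_{U_\Gamma}$ is within $\eta$ in $\ell^1$ of a linear combination of indicators of dyadic cubes. The number of cubes is at most $C_\eta$ for an equilibrium and $C_\eta\sqrt V$ for a periodic orbit.*

*(ii) If $\Gamma=\{z\}$, then $\|\pi\mathbf 1_{U_z}-\pi(U_z)g_{z,V}\|_1\to0$.*

Part (ii) is the linear noise approximation. Barbour, Luczak and Xia [3] prove quantitative results of this kind for processes restricted to a neighbourhood of the equilibrium.

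*Proof.* (i) Restrict $\bar\pi$ to the cubes that meet the $Ah$-neighbourhood of $\Gamma$. Their number is as stated. By Lemma 4.2 and (4.1), the error is at most $C/A^2+C\varepsilon$.

(ii) In the variable $y=(x-z)/h$, the measures $\pi\mathbf 1_{U_z}$ have bounded second moments. By (1.1), every weak limit $m$ annihilates $Jy\cdot\nabla f+\frac12\operatorname{tr}(D\nabla^2f)$ for $f\in C_c^\infty$. The moment bound extends this to $f=e^{\mathrm i\xi\cdot y}$, so the characteristic function satisfies

$$(J^T\xi)\cdot\nabla\hat m=\tfrac12(\xi^TD\xi)\,\hat m .$$

Integrating along $e^{tJ^T}\xi$ gives $\hat m(\xi)=\hat m(0)e^{-\xi^T\Sigma_z\xi/2}$.

The two measures in (ii) therefore have asymptotically equal masses on each of the boundedly many cubes used in (i). Each is within $C/A^2+C\varepsilon$ of its averages on those cubes. Let $A\to\infty$ and $\varepsilon\to0$. ∎

## 5. Sustained motion

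The difficulty in the next theorem is that some species may move while others are almost at rest. We separate the two groups by a gap in their speeds, and then show that volume is lost among the moving species alone.

**Theorem 5.1.** *Assume (H1)–(H3). There is $c_0\in(0,1/4]$ such that, uniformly over product probabilities $\mu$,*

$$\pi\{x\in K:\ |b(x)|>V^{-c_0},\ \pi(x)\le V^{c_0}\mu(x)\}\to0 .$$

*Proof.* Choose $\kappa>0$ with $\partial_i(wb_i)\le-\kappa w$ on $B$ for all $i$. Write the $b_j$ over a common positive denominator, and let $d\ge1$ bound the degrees of the numerators. Put

$$\gamma=\min\Big(\frac1{2d},\frac\kappa{4L}\Big),\qquad\Lambda=\frac{N+2}\gamma,\qquad c_0=\frac1{4\Lambda^N},\qquad\theta_k=c_0\Lambda^k .$$

If $|b(x)|>V^{-c_0}$, the sets $\{i:|b_i(x)|>V^{-\theta_k}\}$, $k=0,\dots,N$, are non-empty and nested. Two consecutive ones coincide. It therefore suffices to treat, for each $k<N$ and each non-empty $S$, the set

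$$H=\{x\in K:\ |b_i(x)|>V^{-\theta}\ (i\in S),\quad|b_j(x)|\le\delta\ (j\notin S)\},$$

where $\theta=\theta_k$ and $\delta=V^{-\Lambda\theta}\ge V^{-1/4}$.

Let $T=(4L)^{-1}\log(1/\delta)$ and $E=\{x\in H:\operatorname{dist}(x,\varphi_TK)\le\delta\}$. Since $X_T$ has law $\pi$, (3.1) gives $\pi(H\setminus E)=o(1)$.

Write $x=(u,y)$, where $u$ collects the coordinates in $S$, and let $B_S$ be the corresponding projection of $B$. For a non-empty section $E_y$, let $F_y\subset B_S$ be its $\delta$-neighbourhood. We claim that

$$\operatorname{vol}(F_y)\le C\delta^\gamma\qquad\text{uniformly in }y. \tag{5.1}$$

*Case 1: $\sup_{B_S}|b_j(\cdot,y)|\ge\delta^{1/2}$ for some $j\notin S$.* On $F_y$ we have $|b_j(\cdot,y)|\le C\delta$. The Remez inequality of Brudnyi and Ganzburg [6] states that, for a polynomial $f$ of degree at most $d$ and a measurable set $F\subset B_S$,

$$\sup_{B_S}|f|\le\big(4|S|\operatorname{vol}B_S/\operatorname{vol}F\big)^d\sup_F|f| .$$

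Applied to the numerator of $b_j(\cdot,y)$, it gives $\operatorname{vol}(F_y)\le C\delta^{1/(2d)}$.

*Case 2: there is no such $j$.* Let $\psi_t$ be the flow of the field $(b_i(\cdot,y))_{i\in S}$. Given $u\in F_y$, choose $x_0\in K$ with $|(u,y)-\varphi_Tx_0|\le2\delta$. While the curve $(\psi_{-t}u,y)$ is in $B$, it solves the time-reversed rate equation with residual at most $\delta^{1/2}$. Hence, for $t\le T$,

$$|(\psi_{-t}u,y)-\varphi_{T-t}x_0|\le(2\delta+T\delta^{1/2})e^{LT}=o(1).$$

Since $\varphi_{T-t}x_0\in K$, the curve remains in $B$ up to time $T$. Thus $F_y$ is the image under $\psi_T$ of a set whose trajectories stay in $B_S$. Along these trajectories, Liouville's formula gives

$$\frac d{dt}\big(w\det D\psi_t\big)=\sum_{i\in S}\partial_i(wb_i)\,\det D\psi_t\le-\kappa\,w\det D\psi_t .$$

So $\operatorname{vol}(F_y)\le Ce^{-\kappa T}=C\delta^{\kappa/(4L)}$. This proves (5.1).

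Now let $\sigma$ be the restriction of $\pi^{\log V}$ to $H$. By Lemma 3.2, for $i\in S$, every interval of length $\delta$ has $\sigma_i$-mass at most $CV^\theta\delta$. Covering $E_y$ by grid cubes of side $\delta$, we find

$$\Big(\bigotimes_{i\in S}\sigma_i\Big)(E_y)\le CV^{N\theta}\operatorname{vol}(F_y)\le CV^{-2\theta}.$$

Lemma 2.2 with $R=V^{c_0}\le V^\theta$ shows that $\sigma(E\cap\{\pi\le R\mu\})\to0$. Since $\pi-\pi^{\log V}$ has mass $o(1)$, the proof is complete. ∎

## 6. Unstable equilibria

The hypotheses allow heteroclinic cycles, so an unstable equilibrium cannot be assumed to carry negligible mass. In this section we assume (H1)–(H4). Every $x\in K$ with $|b(x)|\le V^{-c_0}$ then lies within $\rho=CV^{-c_0}$ of an equilibrium in $K$. Fix an unstable one, $z$, and put

$$Z=\{x\in K:|x-z|\le\rho\}.$$

We shall show that, where $\pi$ is dominated by a product measure, the speed of a certain species increases both forwards and backwards in time. A stationary process can spend only a small fraction of its time in such states.

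### 6.1. Linear growth in both time directions

**Lemma 6.1.** *There are a species $i$ and $\lambda\in(0,L]$ with the following property. For every integer $q\ge2$ and every $\theta>0$, one can choose $s=\theta\log V+O(1)$ such that*

$$|(Je^{ksJ})_{ii}|\ge cV^{\lambda\theta}\qquad\text{for all integers }k\text{ with }1\le|k|\le q .$$

*Proof.* Let $\Pi$ be the spectral projection of $J$ onto its unstable subspace. Since $\operatorname{tr}(J\Pi)>0$, some $i$ has $(J\Pi)_{ii}>0$. By (H3), $J_{ii}<0$, so $(J(I-\Pi))_{ii}<0$.

The exponential polynomial $f(t)=(Je^{tJ})_{ii}$ therefore contains exponents with positive real part and exponents with negative real part. Consequently

$$f(\pm t)=t^{m_\pm}e^{\lambda_\pm t}\,(P_\pm(t)+o(1)),\qquad t\to+\infty,$$

where $m_\pm\ge0$, $0<\lambda_\pm\le L$, and each $P_\pm$ is a non-zero finite sum of purely oscillatory exponentials.

The product $\prod_{k=1}^qP_+(ks)P_-(ks)$ is a non-zero almost periodic function of $s$. It is thus bounded away from zero on a set with bounded gaps. Each factor is bounded above, so each is bounded away from zero on that set. Choose $s$ there, and put $\lambda=\min\lambda_\pm$. ∎

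Fix this $i$ and an integer $q\ge2$, and set

$$\theta_1=\frac{c_0}{4Lq},\qquad\omega=\frac{\lambda\theta_1}2,\qquad\theta_2=\frac\omega{4Lq}<\theta_1 .$$

Let $s_1,s_2$ be the times that Lemma 6.1 gives for $\theta_1,\theta_2$. For $|t|\le qs_1$ we have $\rho e^{3L|t|}=O(V^{-c_0/4})$. For such $t$ and $|x-z|\le\rho$, Gronwall's inequality and variation of constants give

$$|\varphi_tx-z|\le\rho e^{L|t|},\qquad\partial_i(b_i\circ\varphi_t)(x)=(Je^{tJ})_{ii}+O(\rho e^{2L|t|}). \tag{6.1}$$

### 6.2. Amplification of noise

We first discard the states where the speed is close to the noise level. The mechanism is familiar from the study of noisy saddles [2].

**Lemma 6.2.** *The set $Z_0=\{x\in Z:|b_i(x)|\le hV^\omega\}$ satisfies $\pi(Z_0)\le1/q+o(1)$.*

*Proof.* Let $t=ks_1$ with $1\le k<q$, and start the chain at any sequence of lattice points $x\in Z$. Put $\Delta_u=X_u-\varphi_ux$. By Lemma 3.1, with probability $1-o(1)$ we have $|\Delta_u|\le he^{Lt}\log V$ for $u\le t$. On this event,

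$$b(X_u)-b(\varphi_ux)=J\Delta_u+O(\rho he^{2Lt}\log V).$$

Variation of constants and $\rho e^{3Lt}\log V\to0$ now give

$$b_i(X_t)=b_i(\varphi_tx)+\int_0^te_i^TJe^{(t-u)J}\,d\mathcal M_u+o(h).$$

As a function of its upper limit, the integral is a martingale, which we stop on exit from $B$. Its jumps are $O(h^2e^{Lt})=o(h)$. On the same event, its predictable variation has density $(1+o(1))h^2|D^{1/2}e^{(t-u)J^T}J^Te_i|_2^2$. The total variance is thus $(1+o(1))h^2v^2$, where

$$v^2=\int_0^t|D^{1/2}e^{uJ^T}J^Te_i|_2^2\,du\ge c\,(Je^{tJ})_{ii}^2\ge cV^{4\omega}.$$

The first inequality uses only the range $t-1\le u\le t$.

After a deterministic change of time, the martingale central limit theorem [7, Theorem 7.1.4] shows that the integral divided by $hv$ converges to a standard normal variable. The event $X_t\in Z_0$ confines this ratio to a deterministic interval of length $O(V^{-\omega})$. Hence $\sup_{x\in Z}\mathbb P_x(X_t\in Z_0)\to0$.

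For the stationary chain, the $q$ events $\{X_{ks_1}\in Z_0\}$, $1\le k\le q$, each have probability $\pi(Z_0)$. Their pairwise intersections have probability $o(1)$, which proves the lemma. ∎

### 6.3. Comparison with product measures

**Theorem 6.3.** *Assume (H1)–(H4). For each $q\ge2$ there is $c_1>0$ such that, uniformly over product probabilities $\mu$,*

$$\pi\{x\in Z:\pi(x)\le V^{c_1}\mu(x)\}\le2/q+o(1).$$

*Proof.* Put $c_1=\lambda\theta_2/2$, $G=\{\pi\le V^{c_1}\mu\}$ and $s=s_2$. Define

$$H=\{x\in Z\setminus Z_0:\ |b_i(\varphi_{ks}x)|>4|b_i(x)|\text{ for all }1\le|k|\le q\}.$$

*Step 1: $G\cap(Z\setminus Z_0)$ is contained in $H$, up to mass $o(1)$.* Cover $Z\setminus Z_0$ by $O(\log V)$ disjoint sets $Z_\ell=\{x\in Z:\ell<|b_i(x)|\le2\ell\}$ with $\ell\ge hV^\omega$. A point of $Z_\ell\setminus H$ belongs, for some $1\le|k|\le q$, to

$$E_{\ell,k}=\{x:\ |x-z|\le\rho,\ |b_i(\varphi_{ks}x)|\le8\ell\}.$$

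By (6.1) and Lemma 6.1, on the cube $|x-z|\le\rho$ the function $b_i\circ\varphi_{ks}$ is monotone in $x_i$, with slope at least $cV^{\lambda\theta_2}$ in absolute value. Each section of $E_{\ell,k}$ in direction $i$ therefore lies in an interval of length $C\ell V^{-\lambda\theta_2}$.

Let $\sigma$ be the restriction of $\pi^{\log V}$ to $Z_\ell$. By Lemma 3.2, such an interval has $\sigma_i$-mass at most

$$CV^{-\lambda\theta_2}+CV^{-\omega}\log V\le CV^{-\lambda\theta_2}.$$

Lemma 2.2 with $S=\{i\}$ gives $\sigma(G\cap E_{\ell,k})\le CV^{-\lambda\theta_2/4}$. Summing over $\ell$ and $k$, and adding the mass of $\pi-\pi^{\log V}$, proves the assertion.

*Step 2: $\pi(H)\le1/q+o(1)$.* Let $1\le k<q$. Suppose that $x=X_0$ and $x'=X_{ks}$ both lie in $H$, and that (3.1) holds with $T=qs$. Both $|x'-\varphi_{ks}x|$ and $|x-\varphi_{-ks}x'|$ are then at most $he^{2Lqs}\log V=o(hV^\omega)$. The speeds $|b_i(x)|$ and $|b_i(x')|$ exceed $hV^\omega$, so the definition of $H$ gives

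$$|b_i(x')|>3|b_i(x)|\qquad\text{and}\qquad|b_i(x)|>3|b_i(x')|,$$

which is impossible. Hence the $q$ events $\{X_{ks}\in H\}$ have pairwise intersections of probability $o(1)$.

The two steps and Lemma 6.2 prove the theorem. ∎

## 7. Tensor approximation error

### 7.1. The dichotomy

**Theorem 7.1.** *Assume (H1)–(H4). For every $\eta>0$ there are $r_0$, $V_0$ and $c>0$ such that, in every species-wise format,*

$$|e_V(r)-(1-p_V)|\le\eta\qquad\text{for }V\ge V_0\text{ and }r_0\le r\le V^c .$$

*Proof.* The upper bound follows by adding the approximations of Proposition 4.3(i) over the stable equilibria.

For the lower bound, choose $q$ so large that $2/q$ times the number of unstable equilibria is below $\eta/2$. Choose $c$ so that $(2N+1)c$ is smaller than $c_0$ and than each resulting exponent $c_1$ of Theorem 6.3.

If $Q$ has ranks at most $V^c$, its mode ranks are at most $V^{2c}$. Lemma 2.1, with tolerance $1/\log V$, gives a product probability $\mu$ with

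$$\|\pi-Q\|_1\ge1-\pi(G)-o(1),\qquad G=\{\pi\le V^{(2N+1)c}\mu\}.$$

The part of $G$ outside $K$ has mass $o(1)$. So does the part in $K$ where $|b|>V^{-c_0}$, by Theorem 5.1. The rest lies within $\rho$ of an equilibrium. The unstable equilibria contribute at most $\eta/2+o(1)$, by Theorem 6.3, and the stable ones contribute at most $p_V$. ∎

**Corollary 7.2.** *Assume (H1)–(H4). Along any sequence of volumes $V\to\infty$, the following are equivalent.*

*(a) For every $\varepsilon>0$, $r_V(\varepsilon)\le V^{o(1)}$.*

*(b) For every $\varepsilon>0$, $r_V(\varepsilon)=O(1)$.*

*(c) $p_V\to1$.*

*(d) $\|\pi_V-\sum_z\pi_V(U_z)g_{z,V}\|_1\to0$, where $z$ runs over the stable equilibria.*

*Proof.* Theorem 7.1 gives (c)⇒(b), and (b)⇒(a) is trivial. If $1-p_V\ge3\eta$ along a subsequence, the theorem gives $r_V(\eta)>V^c$ along it, so (a)⇒(c). Proposition 4.3(ii) gives (c)⇔(d). ∎

**Remark 7.3.** Every non-degenerate Gaussian is an $L^1$ limit of finite mixtures of isotropic Gaussians, and such mixtures have finite CP rank. So (a)–(d) are also equivalent to approximability, at each accuracy, by a bounded number of axis-parallel Gaussians. This is the $\ell^1$ form of the condition in [13, Section 6.1].

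Interpolation from a coarser product grid does not increase mode ranks. The lower bound therefore applies to the total error of the TPA, whatever diffusion approximation, difference scheme or solver produces its output.

### 7.2. Oscillators

A periodic orbit cannot lie on a line, so at least two species are non-constant on it.

**Theorem 7.4.** *Assume (H1) and (H2), and let $\Gamma\subset K$ be a stable hyperbolic periodic orbit.*

*(i) Split the species into two groups, each containing a species that is non-constant on $\Gamma$. For every $\eta>0$ there is $c>0$ such that, for large $V$, every $Q$ with matrix rank at most $c\sqrt V$ across this splitting satisfies $\|\pi-Q\|_1\ge\pi(U_\Gamma)-\eta$.*

*(ii) Suppose that $\pi_V$ concentrates on a finite union of stable hyperbolic equilibria and periodic orbits, and that $0<\varepsilon<\liminf\pi_V(U_\Gamma)$. Then $c\sqrt V\le r_V(\varepsilon)\le C\sqrt V$ for large $V$, in every species-wise format.*

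*Proof.* (i) Take non-constant species $i$ and $j$, one from each group. Let $\sigma$ be the restriction of $\pi^A$ to

$$E=\{x:\operatorname{dist}(x,\Gamma)\le Ah,\ |b_i(x)|\ge1/A,\ |b_j(x)|\ge1/A\}.$$

By analyticity, $b_ib_j$ has finitely many zeros on $\Gamma$. By Lemma 4.2 and (3.2), we can fix $A$ so that $\sigma(E)\ge\pi(U_\Gamma)-\eta/3$ for large $V$.

The set $E$ is covered by $O(1/h)$ cubes of side $O(h)$. By Lemma 3.2, each of the two group marginals of $\sigma$ gives mass $O(h)$ to the projection of such a cube. Their product thus gives mass $O(h)$ to $E$. If $Q$ has rank at most $r$, Lemmas 2.1 and 2.2 with $P=s=2$ yield

$$\|\pi-Q\|_1\ge\pi(U_\Gamma)-2\eta/3-C_\eta(rh)^{1/3}.$$

This proves (i).

(ii) In each species-wise format, ranks at most $r$ give matrix rank at most $r$ across some splitting that separates $i$ from $j$. So (i) gives the lower bound, and Proposition 4.3(i) gives the upper bound. ∎

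### 7.3. Arbitrary orderings of the digits

Interleaving the digits of different species can lower ranks drastically: the identity matrix then has rank one. We show that curvature of the trajectories prevents such a collapse. For a set $S$ of $s\ge2$ species, define

$$W_S(x)=\det\big(\partial_b^kb_i(x)\big)_{i\in S,\ 0\le k<s}.$$

This is the determinant of the first $s$ time derivatives of the projected trajectory.

**Lemma 7.5.** *Let $\delta=V^{-1/4}$, $0<p\le1$ and $H_V\subset K$. Suppose that the $S$-projection of $\bigcup_{0\le t\le1}\varphi_tH_V$ is covered by $O(\delta^{p-s})$ cubes of side $\delta$. There is $c=c(p,s)>0$ such that, for every $\tau>0$,*

$$e_V^*(V^c)\ge\pi\{x\in H_V:|W_S(x)|\ge\tau\}-o(1).$$

*Proof. Step 1: Fourier decay.* Let $2^m$ be the least power of two exceeding $V\max_B|x|$. Put $u=2^{-m}V(x_i)_{i\in S}$ and $n=\lfloor\frac14\log_2V\rfloor$. Let $\mathcal E$ be the event that $X_0\in H_V$, $|W_S(X_0)|\ge\tau$, and (3.1) holds with $T=1$. Set

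$$\sigma(\cdot)=t_0^{-1}\int_0^{t_0}\mathbb P(X_t\in\cdot\,,\ \mathcal E)\,dt .$$

Then $\sigma\le\pi$, and the mass of $\sigma$ is the probability in the statement, up to $o(1)$.

Choose $t_0=t_0(\tau)\le1$ small. On $\mathcal E$, for each unit vector $\xi$, one of the first $s$ derivatives of $t\mapsto\xi\cdot u(\varphi_tX_0)$ is then uniformly bounded away from zero on $[0,t_0]$. Apply van der Corput's lemma [18, Chapter VIII], or integrate by parts if it is the first derivative. This gives

$$\Big|\int\exp(2\pi\mathrm i\,\xi\cdot u)\,d\sigma\Big|\le C|\xi|^{-1/s}+C|\xi|h\log V\le C|\xi|^{-1/s},\qquad1\le|\xi|\le2^n. \tag{7.1}$$

*Step 2: small sets of digits are spread out.* Let $n_0=\lceil pn/(2s)\rceil$. For $i\in S$ and $n_0<k\le n$, call the digit of $Vx_i$ with weight $2^{m-k}$ *retained*. On $B$ it is the $k$th binary digit of $u_i$. Choose $\beta>0$ with

$$s\beta\log_2(2+1/\beta)+\beta\le p/(2s^2).$$

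We claim that any prescription of $a\le\beta n-1$ retained digits has $\sigma$-mass at most $C2^{-a}$. The Fourier estimate below follows Bourgain's treatment of prescribed digits [5].

Let $f_i$ be the indicator, on $\mathbb Z/2^n\mathbb Z$, of the $n$-digit strings that match the $a_i$ digits prescribed for species $i$. Its normalised Fourier transform vanishes unless $2^{n_0}$ divides $\xi$, and

$$|\hat f_i(\xi)|=2^{-a_i}\prod_{k\le n\text{ not prescribed}}|\cos(\pi\xi/2^k)| .$$

A run of free positions $l+1,\dots,l+g$ contributes the factor $|\sin(\pi\xi/2^l)|/(2^g|\sin(\pi\xi/2^{l+g})|)$. Its sum over the $2^g$ lifts of a residue modulo $2^l$ to residues modulo $2^{l+g}$ is at most $2+\sum_{1\le v<2^{g-1}}1/v\le g+2$. A prescribed position contributes a sum equal to one. There are at most $\beta n$ runs, of total length at most $n$. Summing from the highest binary digit of $\xi$ downwards and using the arithmetic–geometric mean inequality, we obtain

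$$\sum_{\xi\bmod2^n}|\hat f_i(\xi)|\le(2+1/\beta)^{\beta n}.$$

Fix a Schwartz function $\Phi\ge\mathbf 1_{[0,1]}$ whose Fourier transform is supported in $[-1,1]$. The periodic function $\sum_{v\in\mathbb Z}f_i(v)\Phi(2^nu_i-v)$ majorises the indicator of the prescription for species $i$. Its Fourier coefficients are $\hat\Phi(\xi/2^n)\hat f_i(\xi)$. Integrate the product of these functions against $\sigma$ and use (7.1). The mass in question is at most

$$C2^{-a}+C(2+1/\beta)^{s\beta n}2^{-n_0/s}\le C2^{-a},$$

as claimed.

*Step 3: the rank bound.* Let $Q$ have QTT ranks at most $V^c$ in some ordering. By adding leading digits fixed at zero, we may assume that each species has at least $m$ digits. Sum $\pi$, $\sigma$ and $Q$ over the digits that are not retained. This increases neither the error nor the ranks.

Cut the ordering into $P=\lceil2s/\beta\rceil$ consecutive blocks, each with at most $\beta n-1$ digits. Regarded as a tensor with these $P$ modes, $Q$ has mode ranks at most $V^{2c}$.

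By the covering hypothesis, $\sigma$ is supported on $O(2^{(s-p)n})$ strings. By Step 2, the product of its block marginals gives this support mass at most

$$C\,2^{(s-p)n}\,2^{-s(n-n_0)}=O(V^{-p/8}).$$

Take $c=p/(20P)$. Lemma 2.1 with $\eta=1/\log V$ has $R\le2V^{p/10}\log V$. Lemma 2.2 then gives $\sigma\{\pi\le R\mu\}=o(1)$, which proves the lemma. ∎

**Theorem 7.6.** *Assume (H1) and (H2).*

*(i) There is an absolute constant $c>0$ such that $e_V^*(V^c)\ge\pi(U_\Gamma)-o(1)$ for every stable hyperbolic periodic orbit $\Gamma\subset K$.*

*(ii) If (H3) holds, there is $c>0$ such that $e_V^*(V^c)\ge\pi\{x\in K:|W_{\{1,\dots,N\}}(x)|\ge\tau\}-o(1)$ for every $\tau>0$.*

*Proof.* (i) Since $\Gamma$ does not lie on a line, neither does its projection onto some pair $S$ of species. By analyticity, $W_S$ has finitely many zeros on $\Gamma$. Apply Lemma 7.5 with $s=2$, $p=1$ and $H_V=\{x\in K:\operatorname{dist}(x,\Gamma)\le\delta\}$. By Lemma 4.2, $\pi(H_V)=\pi(U_\Gamma)-o(1)$. Now let $\tau\to0$ and use (3.2).

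(ii) Take $S=\{1,\dots,N\}$, $T=(4L)^{-1}\log(1/\delta)$ and $H_V=\{x\in K:\operatorname{dist}(x,\varphi_TK)\le\delta\}$. By (3.1), $\pi(H_V)\to1$. For $0\le t\le1$, the set $\varphi_tH_V$ lies within $e^L\delta$ of $\varphi_TK$. The argument of Case 2 in Theorem 5.1 bounds the volume of any $O(\delta)$-neighbourhood of $\varphi_TK$ by $C\delta^{\kappa/(4L)}$. So Lemma 7.5 applies with $p=\min(1,\kappa/(4L))$. ∎

### 7.4. Inverse iteration

Exact inverse iteration for the CME with shift $\zeta$ is $p_k=\zeta(\zeta-\mathcal L^*)^{-1}p_{k-1}$. The iterate $p_k$ is the law of $X_\tau$, where $\tau$ is an independent gamma variable with shape $k$ and rate $\zeta$.

**Proposition 7.7.** *Assume (H1) and (H2). Let $x_0\in K$ and $T>0$, and suppose that two species $i\ne j$ have non-zero speed at $\varphi_Tx_0$. Let $p_0$ be the point mass at a lattice point of $K$ within $O(h)$ of $x_0$. For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for large $V$ and all $\zeta\ge1$. With $k=\lceil\zeta T\rceil$, every $Q$ with $\|p_k-Q\|_1\le\varepsilon$ has matrix rank at least $c\sqrt{V/\zeta}$ across any splitting of the species that separates $i$ from $j$.*

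*Proof.* Since $Q\ne0$, we may assume $\zeta\le V$. Put $\eta=(1-\varepsilon)/4$. The time $\tau$ has mean $T+O(1/\zeta)$, variance $O(1/\zeta)$ and density $O(\sqrt\zeta)$.

There are $A$ and $\ell>0$, independent of $\zeta$, such that with probability at least $1-\eta$ we have $|\tau-T|\le A/\sqrt\zeta$ and both speeds at $\varphi_\tau x_0$ are at least $\ell$. For large $\zeta$ this follows from continuity at $T$. For bounded $\zeta$ it follows from the density bound, since the zeros of the two speeds are isolated.

By Lemma 3.1, with probability at least $1-\eta$ the chain stays within $O(h)$ of $\varphi_tx_0$ up to time $T+A$. Let $\sigma\le p_k$ be the law of $X_\tau$ restricted to these two events. Its support is covered by $O(1/(h\sqrt\zeta))$ cubes of side $O(h)$. Its $i$th and $j$th marginals give mass $O(h\sqrt\zeta)$ to intervals of length $O(h)$. As in Theorem 7.4, rank $r$ implies

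$$\varepsilon\ge1-3\eta-C(rh\sqrt\zeta)^{1/3},$$

which gives the claim. ∎

**Remark 7.8.** From such a starting point, bounded ranks require $\zeta\ge cV$. After $\lceil\zeta T\rceil$ steps, a number at least of order $V$, the iterate is then still concentrated near the non-equilibrium point $\varphi_Tx_0$. This applies to the isomerization chain of [13], although its stationary distribution has CP rank one.

## 8. Illustrations

### 8.1. Self-limiting networks

For mass-action kinetics, let $\nu^-_{j,i}$ be the number of molecules of species $i$ that reaction $j$ requires. With $w=1/(x_1\cdots x_N)$,

$$\partial_i(wb_i)=\frac w{x_i}\sum_j\nu_{j,i}\,(\nu^-_{j,i}-1)\,a_j .$$

Terms with $\nu^-_{j,i}=0$ are non-positive, and terms with $\nu^-_{j,i}=1$ vanish. So (H3) holds if each species is produced by some reaction that does not require it, and is not increased by any reaction that requires two or more copies of it.

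Irreducibility on $\mathbb N^N$ gives the first property and also (H1). Having at most two molecules on each side of each reaction gives the second.

For gene networks, (H3) holds with $w=1$ if each species degrades linearly and its production rate does not increase with its own concentration. This includes positive autoregulation, provided that mRNA and protein are separate species.

### 8.2. A repressilator

Let three species degrade at unit rate. Let species $i$ be produced at rate $Va(x_{i-1})$, with cyclic indices and $a(u)=1+65/(1+u^6)$. Coupling with birth–death processes places each stationary copy number stochastically between Poisson variables of means $V$ and $66V$. Thus (H1)–(H3) hold with $K=[\frac12,67]^3$.

Since $a\circ a\circ a$ is decreasing, the only equilibrium is $(2,2,2)$. As $a'(2)=-192/65$, its eigenvalues have real parts $-257/65$, $31/65$ and $31/65$. Hence (H4) holds and $p_V=0$.

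By Theorem 7.1, $e_V(r)\to1$ for every sequence of ranks $r\le V^{o(1)}$. No analysis of the attractor was needed.

### 8.3. A toggle switch

Let two species degrade at unit rate and be produced at rates $Vf(x_2)$ and $Vg(x_1)$. Suppose that $f$ and $g$ are rational and bounded between positive constants on $[0,\infty)$, with $f',g'<0$ on $(0,\infty)$. Suppose also that the equilibria are hyperbolic. As above, (H1)–(H4) hold, with $\pi(K^c)=O(1/V)$.

There is a function $\Psi$ with $\partial_1\Psi=g'(x_1)b_1$ and $\partial_2\Psi=f'(x_2)b_2$, because both mixed derivatives equal $f'(x_2)g'(x_1)$. It satisfies $b\cdot\nabla\Psi\le-c|b|^2$ on $K$. Applying (1.1) to a cut-off version of $\Psi$ gives $\sum_{x\in K}\pi(x)|b(x)|^2=O(1/V)$.

Up to mass $o(1)$, the distribution therefore lies near the stable equilibria or in the sets $Z_0$ of Lemma 6.2. Letting $q\to\infty$ in that lemma gives $p_V\to1$. So the switch has bounded QTT ranks, and storage $O(\log V)$, at every fixed accuracy, whether or not it is bistable.

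## 9. Discussion

For networks satisfying (H1)–(H4), low rank at large volume is decided by the part of the deterministic dynamics that carries the stationary mass. The two gene networks of Section 8 have generators of the same simple tensor structure, yet only one has bounded ranks. Bounds on the ranks of the operator therefore cannot by themselves give bounds on the ranks of the solution that are uniform in $V$.

The results concern a fixed network and the $\ell^1$ error of the whole distribution. The constants depend on the network, and the exponents in Theorems 7.1 and 7.6 have not been optimised. The results do not exclude useful computations at moderate volume, or accurate low-order moments from an inaccurate distribution. They also do not exclude low rank after a nonlinear change of variables, such as phase and amplitude coordinates near a cycle.

It remains open to find the exact exponent for a chaotic attractor, to find the best ordering of the digits for a limit cycle, and to determine how far (H3) can be weakened in Theorem 7.1.

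## References

1. D. F. Anderson, G. Craciun and T. G. Kurtz, *Product-form stationary distributions for deficiency zero chemical reaction networks*, Bull. Math. Biol., 72 (2010), pp. 1947–1970.
2. Y. Bakhtin, *Noisy heteroclinic networks*, Probab. Theory Related Fields, 150 (2011), pp. 1–42.
3. A. D. Barbour, M. J. Luczak and A. Xia, *Multivariate approximation in total variation, I and II*, Ann. Probab., 46 (2018), pp. 1351–1440.
4. J. Bedrossian, A. Blumenthal and S. Punshon-Smith, *Lower bounds on the Lyapunov exponents of stochastic differential equations*, arXiv:2109.01227.
5. J. Bourgain, *Prescribing the binary digits of primes, II*, Israel J. Math., 206 (2015), pp. 165–182.
6. Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR Izv., 7 (1973), pp. 345–356.
7. S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, New York, 1986.
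8. P. Gelß, S. Matera, R. Schneider and A. Uschmajew, *On low-rank tensor train approximability for linear nearest neighbor systems*, arXiv:2607.06453.
9. V. Kazeev, M. Khammash, M. Nip and C. Schwab, *Direct solution of the chemical master equation using quantized tensor trains*, PLoS Comput. Biol., 10 (2014), e1003359.
10. V. Kazeev and C. Schwab, *Tensor approximation of stationary distributions of chemical reaction networks*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1221–1247.
11. S. Klus and C. Schütte, *Towards tensor-based methods for the numerical approximation of the Perron–Frobenius and Koopman operator*, arXiv:1512.06527.
12. Y. Li and Y. Yi, *Systematic measures of biological networks, part I: Invariant measures and entropy*, arXiv:1601.00714.
13. S. Liao, *Analysis of tensor methods for stochastic models of gene regulatory networks*, arXiv:1910.02520.
14. S. Liao, T. Vejchodský and R. Erban, *Tensor methods for parameter estimation and bifurcation analysis of stochastic reaction networks*, J. R. Soc. Interface, 12 (2015), 20150233.
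15. D. Novikov and S. Yakovenko, *Trajectories of polynomial vector fields and ascending chains of polynomial ideals*, Ann. Inst. Fourier, 49 (1999), pp. 563–609.
16. I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011), pp. 2295–2317.
17. P. B. Rohrbach, S. Dolgov, L. Grasedyck and R. Scheichl, *Rank bounds for approximating Gaussian densities in the tensor-train format*, arXiv:2001.08187.
18. E. M. Stein, *Harmonic Analysis*, Princeton University Press, Princeton, 1993.
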